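\documentclass[11pt]{article}
\usepackage{amssymb, amsmath, enumerate, amsthm, geometry, hyperref}
\newtheorem{propn}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\tp}{\tilde{\pi}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tper}{T_{\mathrm{per}}}
\newcommand{\Ttrap}{T_{\mathrm{trap}}}
\newcommand{\Tren}{T_{\mathrm{ren}}}
\title{The $\ell^2$ Convergence Time of the Diaconis-Holmes-Neal Markov Chain Sampler with $\theta=1/n$ Under Unimodal Underlying Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
\noindent The Diaconis-Holmes-Neal sampler is a non-reversible version of the Metropolis algorithm on two copies of $n$ states. With parameter $\theta=1/n$ and uniform underlying probabilities, it converges in order $n$ steps in variation distance but needs order $n\log n$ steps in the $\ell^2$ norm \cite{DHN}. Hildebrand and Lange \cite{HL} gave an order $n$ bound in variation distance for unimodal underlying probabilities and asked what happens in the $\ell^2$ norm.

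\noindent We answer this question for $\theta=1/n$ and every positive unimodal $\pi$. Up to universal constant factors, the $\ell^2$ and $\ell^\infty$ convergence times from the worst starting state equal the sum of two explicit quantities. One is determined by the roots of a polynomial built from $\pi$, and the other is a maximum over intervals.

\noindent In particular, the order $n$ bound extends to the $\ell^2$ norm for linearly decreasing probabilities, and fails whenever $\max\pi/\min\pi$ stays bounded. The Cantor staircase on $n=3^D$ points needs order $n\log\log n$ steps. Every order between $n$ and $n\log n$ occurs for decreasing probabilities that agree with the linear ones up to a factor $1+O(n^{-1/2})$.
\end{abstract}

\section{Introduction}

The algorithm of Metropolis et al.\ \cite{Metropolis}, run on $\{1,\dots,n\}$ with nearest-neighbor proposals, needs order $n^2$ steps when the underlying probabilities $\pi$ are uniform. Diaconis, Holmes, and Neal \cite{DHN} removed this diffusive behavior by giving the chain a direction. Their state space is $\Omega=\{\pm1\}\times\{1,\dots,n\}$, and we call $j$ the \underline{site} of $(\epsilon,j)$. With $\pi(0)=\pi(n+1)=0$, one step can be carried out as follows.
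\begin{enumerate}
\item From $(\epsilon,j)$, \underline{shift} to $(\epsilon,j+\epsilon)$ with probability $\min\{1,\pi(j+\epsilon)/\pi(j)\}$. Otherwise \underline{jump} to $(-\epsilon,j)$.
\item Independently, with probability $\theta$, change the sign of the first coordinate. We call this a \underline{reversal}.
\end{enumerate}
We write $P$ for the transition matrix. The stationary distribution is $\tp(\epsilon,j)=\pi(j)/2$.

\textbf{Note.} In \cite{HL}, a shift followed by a reversal is a flip, and a jump followed by a reversal is a stationary move. As in that paper, we take $\theta=1/n$ throughout.

The number of steps needed depends on how the distance to stationarity is measured.

\begin{defn}
The \underline{$\ell^2$ distance} and the \underline{$\ell^\infty$ distance} after $t$ steps are given by
\[
d_2(t)^2=\max_{x}\sum_{y}\frac{(P^t(x,y)-\tp(y))^2}{\tp(y)},\qquad
d_\infty(t)=\max_{x,y}\left|\frac{P^t(x,y)}{\tp(y)}-1\right|.
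\]
For $p\in\{2,\infty\}$, the \underline{convergence time} $t_p$ is the least $t$ with $d_p(t)\le1/2$.
\end{defn}

Thus $d_2^2$ is the chi-square distance, and $t_2\le t_\infty$. The uniform case was settled in \cite{DHN}.

\begin{theorem}[Diaconis, Holmes, and Neal]
Suppose $\pi$ is uniform and $\theta=1/n$. Then the sampler converges in order $n$ steps in variation distance, while $t_2$ is of order $n\log n$.
\end{theorem}

Later work concerned variation distance. Hildebrand proved an order $n$ bound for log-concave $\pi$ \cite{H2002} and studied V-shaped $\pi$ \cite{H2004}. After special cases due to Lange, which are described in \cite{HL}, Hildebrand and Lange \cite[Theorem 4]{HL} gave an order $n$ bound for unimodal $\pi$ and odd $n$, with a constant that may depend on $\pi$. In their Section 3 they ask whether the $\ell^2$ slowdown of the uniform case also arises for other unimodal $\pi$. We know of no earlier determination of $t_2$ beyond the uniform case.

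Two other works are close to ours. Hermon and Peres \cite{HP} characterize the $\ell^2$ convergence time of a \emph{reversible} chain through escape times from small sets. For continuous-time walks on trees, they deduce that bounded changes of the edge weights change this time by a bounded factor. Bierkens and Verduyn Lunel \cite{BV} study the continuous analogue of the sampler with $\theta=0$ and a unimodal density, and identify its spectrum with the zeros of an entire function.

In this paper we determine $t_2$ and $t_\infty$, up to universal constant factors, for every positive unimodal $\pi$ (Theorem~\ref{main}). This identifies the $\pi$ for which the order $n$ bound of \cite{HL} can be strengthened to these norms. The answer is the sum of an escape term, in the spirit of \cite{HP}, and a term measuring how nearly periodic the sampler is between reversals. Theorem~\ref{examples} evaluates it in the following cases.

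\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}\hline
Underlying probabilities & Order of $t_2$ and $t_\infty$\\ \hline
unimodal, with $\max\pi/\min\pi$ bounded & $n\log n$\\
linear, $\pi(j)\propto n+1-j$ & $n$\\
linear, with one half rounded to steps of width $d\le n/4$ & $n\log(2d)$\\
Cantor staircase, $n=3^D$ & $n\log\log n$\\
centered Gaussian of width $\sigma$, $n$ odd, $b=n^2/\sigma^2$ & $n+\frac{n\log n}{1+b}+\frac{b}{\log n}$\\ \hline
\end{tabular}
\end{center}

The main result is proved by:
\begin{enumerate}
\item Showing that each of the two terms bounds $t_2$ from below,
\item Showing that $d_\infty$ contracts by a universal factor every $8n$ steps,
\item Bounding the probability of a return to the mode,
\item Bounding the time spent away from the mode, and
\item Combining the last three estimates.
\end{enumerate}
The main difficulty is that the matrices involved need not be normal, so eigenvalues do not automatically give upper bounds. Step 3 deals with this.

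Section~\ref{general} contains the main result, Section~\ref{special} the examples, and Section~\ref{conclusion} some remaining questions.

\section{The General Unimodal Case in the $\ell^2$ Norm}\label{general}

\subsection{Introducing the Two Time Scales}

Let $n\ge2$, and suppose
\[
0<\pi(1)\le\dots\le\pi(j^*)\ge\dots\ge\pi(n)>0 .
\]
Following \cite{H2002,HL}, we call $o=(+1,j^*)$ the \underline{basepoint}. Let $A$ and $B$ be independent nonnegative integer random variables with
\[
\PP(A\ge k)=\frac{\pi(j^*+k)}{\pi(j^*)},\qquad \PP(B\ge k)=\frac{\pi(j^*-k)}{\pi(j^*)}\qquad(k\ge0),
\]
where $\pi$ vanishes outside $\{1,\dots,n\}$. Put
\[
W=A+B+1,\qquad p_r=\PP(W=r),\qquad \mu=\EE W=\frac1{\pi(j^*)} .
\]
Then $1\le W\le n$. Let $\zeta_1,\dots,\zeta_n$ be the roots, with multiplicity, of
\begin{equation}\label{poly}
\zeta^n=p_1\zeta^{n-1}+p_2\zeta^{n-2}+\dots+p_n .
\end{equation}
They lie in the closed unit disc, and one of them is $1$.

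\begin{defn}
The \underline{periodicity time} is
\[
\Tper=\min\Bigl\{t\in\mathbb Z,\ t\ge n:\ \sum_{i=1}^n|\zeta_i|^t\le e^{t/n}\Bigr\}.
\]
For an interval $I\subseteq\{1,\dots,n\}$ with $|I|\ge1$ points, let
\[
\lambda(I)=\frac1{|I|}\log\left(\frac{en}{|I|}\cdot\frac{\max_I\pi}{\min_I\pi}\right).
\]
With $\log_+=\max\{\log,0\}$, the \underline{trapping time} is
\[
\Ttrap=\max_I\ \frac1{\lambda(I)}\log_+\frac1{n\max_I\pi}.
\]
\end{defn}

Observe that $n\le\Tper\le\max\{n,\lceil n\log n\rceil\}$ and $\lambda(I)\ge1/|I|\ge\theta$.

\textbf{Note.} The letters $c$ and $C$ denote positive universal constants, whose values may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. We put $\rho=1-\theta$. Then $1/4\le\rho^n\le1/e$ and $\rho^{-t}\le e^{3\theta t/2}$.

Let $P_0$ be the matrix of the first half of a step, the shift or jump. Let $S$ denote both the map $(\epsilon,j)\mapsto(-\epsilon,j)$ and its permutation matrix. Then $P=P_0(\rho I+\theta S)$. The matrix $M=P_0S$ is the Metropolis kernel for the proposal $(\epsilon,j)\mapsto(-\epsilon,j+\epsilon)$, so it is self-adjoint on $\ell^2(\tp)$. Equivalently,
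\begin{equation}\label{skew}
\tp(x)P_0(x,y)=\tp(y)P_0(Sy,Sx).
\end{equation}
We write $X_t$ for the state after $t$ steps and $Y_t$ for the state just before the possible reversal in step $t$. The Hilbert-Schmidt norm on $\ell^2(\tp)$ is given by
\[
\|K\|_{\HS}^2=\sum_{x,y}\frac{\tp(x)}{\tp(y)}|K(x,y)|^2 .
\]
It is monotone in the absolute values of the entries. It does not increase when $K$ is multiplied by one of the contractions $P$, $P_0$, $S$.

Let $u_t$ be the probability that some partial sum of independent copies of $W$ equals $t$. Thus $u_0=1$, and $u_t=0$ for $t<0$. Put $U(k)=u_0+\dots+u_k$. Wald's identity, applied at the first partial sum exceeding $k$, gives
\begin{equation}\label{wald}
\frac{k+1}{\mu}\le U(k)\le\frac{k+n}{\mu}.
\end{equation}
By the Markov property, any $k+1$ consecutive terms of $(u_t)$ have sum at most $U(k)$.

We now collect the facts we need about the chain without reversals. The law of the return time in (b) is the one used in \cite[Proposition 3]{HL}.

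\begin{propn}\label{basic}
The chain with matrix $P_0$ has the following properties.
\begin{enumerate}[(a)]
\item From any state it visits $o$ at some time in $[1,2n]$. A path avoiding $o$ repeats no state.
\item The return time to $o$ has the law of $2W$, as does the return time to $So$. In particular, $P_0^{2t}(o,o)=u_t$ and $P_0^{2t+1}(o,o)=0$.
\item Let $e_s(y)$ be the probability of going from $o$ to $y$ in $s$ steps without returning to $o$. Then $e_s(y)=0$ for $s\ge2n$, and $\sum_se_s(y)=2\mu\tp(y)$.
\item For $t\ge4n$, we have $\|P_0^t\|_{\HS}^2\le2\mu\max_{t-4n\le s\le t}P_0^s(o,o)$.
\item The eigenvalues of $P_0$ are the $2n$ numbers $\pm\sqrt{\zeta_i}$, and $\|P_0^t\|_{\HS}^2\ge2\sum_i|\zeta_i|^t$.
\end{enumerate}
\end{propn}

\begin{proof}
List the states in the order
\[
(+1,j^*),\dots,(+1,n),\ (-1,n),\dots,(-1,1),\ (+1,1),\dots,(+1,j^*-1).
\]
By unimodality, a move directed toward $j^*$ is always a shift. Hence every move leads to $o$ or to a later state in the list, which proves (a).

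From $o$, the chain makes $A$ shifts, jumps, and makes $A$ shifts back. It thus reaches $So$ after $2A+1$ steps, and it reaches $o$ after another $2B+1$ steps. This proves (b). Such a circuit visits $(\epsilon,j)$ with probability $\pi(j)/\pi(j^*)$, which proves (c).

For (d), split a path at its first and last visits to $o$. By (a) and (c), every ratio $P_0^t(x,y)/\tp(y)$ is at most the stated bound. The quantity $\|P_0^t\|_{\HS}^2$ is an average of these ratios.

By (a), the restriction of $P_0$ to $\Omega\setminus\{o\}$ is nilpotent. Taking the Schur complement at $o$ gives $\det(I-zP_0)=1-\sum_rp_rz^{2r}$, which identifies the eigenvalues. The bound in (e) is Schur's inequality: the squared moduli of the eigenvalues of a matrix sum to at most its squared Hilbert-Schmidt norm.
\end{proof}

\subsection{Proving the Main Result}

\begin{theorem}\label{main}
There are universal constants $c,C>0$ with the following property. Suppose
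\begin{enumerate}
\item $n\ge2$ and $\theta=1/n$, and
\item $\pi$ is a positive unimodal probability on $\{1,\dots,n\}$.
\end{enumerate}
Then
\[
c\,(\Tper+\Ttrap)\le t_2\le t_\infty\le C\,(\Tper+\Ttrap).
\]
\end{theorem}

\textbf{Note.} Reflection of $\{1,\dots,n\}$ exchanges the two sides of $j^*$. Statements proved for sites to the right of $j^*$ will also be used for sites to its left.

\subsubsection{Step 1}

We begin with the lower bound.

\begin{lemma}\label{lower}
We have $\Tper\le7t_2$ and $\Ttrap\le50t_2$.
\end{lemma}

\begin{proof}
Put $t=t_2$. Since $P^t\ge\rho^tP_0^t$ entrywise, Proposition~\ref{basic}(e) gives
\[
\frac54\ge1+d_2(t)^2\ge\|P^t\|_{\HS}^2\ge2e^{-3\theta t}\sum_i|\zeta_i|^t .
\]
One root equals $1$, so $t\ge\frac n3\log\frac85\ge n/7$. Also $\sum_i|\zeta_i|^{7t}\le\sum_i|\zeta_i|^t\le e^{7\theta t}$. Hence $\Tper\le7t$.

Now take an interval $I$ with $n\max_I\pi<1$. It does not contain $j^*$, so we may assume that $I=[a,b]$ with $a>j^*$. Put $L=|I|$ and $g=b-\lfloor L/2\rfloor$. Start at $(+1,b)$ and consider the following sequence of events.
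\begin{enumerate}
\item Wait until $Y_s=(-1,g)$. This happens almost surely, takes at least $1+\lfloor L/2\rfloor$ steps, and precedes any visit to a site below $g$.
\item As the chain descends, a reversal occurs at one of the sites $g,g-1,\dots,a$. This has probability $1-\rho^{\lceil L/2\rceil}\ge\theta L/4$.
\item From the first such reversal, the chain shifts to $(+1,b)$ with no further reversal. This takes at least $\lfloor L/2\rfloor$ steps and has probability at least $\pi(b)/(4\pi(a))$.
\end{enumerate}
So, with probability at least $\eta=\theta L\pi(b)/(16\pi(a))$, the chain comes back to $(+1,b)$ after at least $L$ steps without leaving $H=\{\pm1\}\times[a,n]$. Repeating this and applying the Cauchy-Schwarz inequality, we obtain
\[
\eta^{2\lceil t/L\rceil}\le P^t((+1,b),H)^2\le(1+d_2(t)^2)\,\tp(H)\le\tfrac54\,n\pi(a).
\]
Here $\log(1/\eta)\le3L\lambda(I)$. Since $t\ge n/7$, we also have $\lceil t/L\rceil\le8t/L$ and $t\lambda(I)\ge1/7$. Therefore
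\[
\log\frac1{n\pi(a)}\le\log\frac54+48\,t\lambda(I)\le50\,t\lambda(I).\qedhere
\]
\end{proof}

\subsubsection{Step 2}

For the upper bound we need a minorization whose constant is independent of $\pi$, so we cannot quote \cite{HL}. We use the three-component paths of that paper with a single reversal, as in \cite{H2002}, and count them with generating functions. Put
\[
R=R(z)=(I-zP_0)^{-1},\qquad D_r=\sum_{s=0}^rP_0^sSP_0^{r-s},
\]
so that $RSR=\sum_rD_rz^r$ for $|z|<1$.

\begin{propn}\label{oneflip}
For odd $r\ge2n$, we have $D_r(o,o)\ge(r-2n)/(2\mu)$.
\end{propn}

\begin{proof}
Let $\alpha=\EE z^{2A+1}$, $\beta=\EE z^{2B+1}$, and $G=R(o,o)=1/(1-\alpha\beta)$. Write $\succeq$ for coefficientwise inequality. Let $e(x)=\sum_se_s(x)z^s$. Let $f(x)$ be the generating function of the time the $P_0$ chain takes to reach $o$ from $x$, with $f(o)=1$. Then
\[
(RSR)(o,o)=G^2\sum_xe(x)f(Sx).
\]
For $x=(+1,j^*+k)$ with $k\ge0$, the summand is $\beta\,\PP(A\ge k)z^{2k}$. For $x=(-1,j^*+k)$ with $k\ge1$, it is
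\[
\beta\,\frac{\EE[z^{2A+1-k};A\ge k]^2}{\PP(A\ge k)}\succeq\beta\,\EE\bigl[z^{2(A+A'+1-k)};\ \min\{A,A'\}\ge k\bigr],
\]
where $A'$ is an independent copy of $A$. Since $\PP(\max\{A,A'\}\ge j)\le2\PP(A\ge j)$, these two families of states contribute at least
\begin{align*}
\beta\sum_{j\ge0}z^{2j}\Bigl[\PP(A\ge j)+\PP(\max\{A,A'\}<j\le A+A')\Bigr]
&\succeq\frac\beta2\sum_{j\ge0}z^{2j}\,\PP(A+A'\ge j)\\
&=\frac{\beta(1-\alpha^2)}{2(1-z^2)} .
\end{align*}
In the same way, the remaining states contribute at least $\alpha(1-\beta^2)/(2(1-z^2))$. The two numerators add up to $(\alpha+\beta)(1-\alpha\beta)$, which cancels one factor $G$. Thus
\[
(RSR)(o,o)\succeq\frac{\alpha+\beta}2\cdot\frac G{1-z^2}=\frac{\alpha+\beta}{2}\sum_{k\ge0}U(k)z^{2k}.
\]
The factor $(\alpha+\beta)/2$ generates a probability on the odd integers below $2n$. The claim now follows from Equation \eqref{wald}.
\end{proof}

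\begin{lemma}\label{doeblin}
For all $x,y$, we have $P^{8n}(x,y)\ge4^{-8}\tp(y)$. Consequently,
\[
d_\infty(t+8n)\le(1-4^{-8})\,d_\infty(t)\qquad(t\ge0).
\]
\end{lemma}

\begin{proof}
Let $\chi(\epsilon,j)=\epsilon(-1)^j$. Each shift, jump, and reversal changes the sign of $\chi$. Suppose first that $\chi(y)=(-1)^{7n+1}\chi(x)$. Consider paths of length $7n$ from $x$ to $y$ with exactly one reversal, made of
\begin{enumerate}
\item a first passage to $o$, taking between $1$ and $2n$ steps,
\item a path from $o$ to $o$ containing the reversal, and
\item a last exit from $o$ to $y$, taking fewer than $2n$ steps.
\end{enumerate}
The length left for the middle component is odd and at least $3n$. Propositions~\ref{basic} and \ref{oneflip} give
\[
P^{7n}(x,y)\ge\theta\rho^{7n}\cdot\frac n{2\mu}\cdot2\mu\tp(y)\ge4^{-7}\tp(y).
\]
The number of reversals in $n$ steps has each parity with probability at least $(1-(1-2\theta)^n)/2\ge1/4$. Running $n$ steps first therefore removes the condition on $\chi$, at the cost of a factor $1/4$.

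Finally, write $P^{8n}(x,y)=4^{-8}\tp(y)+(1-4^{-8})K(x,y)$ with $K$ stochastic. Apply this to the function $P^t(\cdot,y)/\tp(y)-1$, which has mean zero under $\tp$.
\end{proof}

\textbf{Note.} By Lemma~\ref{doeblin}, it is enough to prove $d_\infty(t)\le Ce^{C\theta t}$ at one time $t$ of the required order. Factors of the form $e^{C\theta t}$ are thus harmless from here on.

\subsubsection{Step 3}

We next show that the Hilbert-Schmidt norm of $P^t$ is governed by the chain without reversals. The reason is that $RSR$ is small unless $z$ is close to $\pm1$.

\begin{propn}\label{resolvent}
For $|z|=\rho$, we have $\|R\|_{\HS}\le6n$ and $\|RSR\|_{\HS}\le25n/|1-z^2|$.
\end{propn}

\begin{proof}
The function $r\mapsto1-\rho^{2r}$ is concave and vanishes at $0$, so
\begin{equation}\label{concave}
\EE(1-\rho^{2W})\ge\frac\mu n(1-\rho^{2n})\ge\frac\mu{2n}.
\end{equation}
Hence $\sum_s\rho^sP_0^s(o,o)\le2n/\mu$. Let $Q(x,y)$ be the total $P_0$-weight of the paths from $x$ to $y$ that avoid $o$. Splitting all other paths at their first and last visits to $o$ gives
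\[
|R(x,y)|\le Q(x,y)+4n\tp(y).
\]
The paths counted by $Q(x,y)$ repeat no state, so they are disjoint events and $Q(x,y)\le1$. Reading them backward and using Equation \eqref{skew} gives $\tp(x)Q(x,y)/\tp(y)\le1$ for the same reason. Thus $\|Q\|_{\HS}\le2n$, and $\|R\|_{\HS}\le6n$.

Put $\Delta=(I-M^2)^{1/2}$. Since $zP_0R=zRP_0=R-I$,
\[
R(S-z^2P_0SP_0)R=RSR-(R-I)S(R-I)=RS+SR-S .
\]
Also $P_0SP_0=M^2S=S-\Delta^2S$. Therefore
\begin{equation}\label{identity}
(1-z^2)RSR=RS+SR-S-z^2H_1H_2,\qquad H_1=R\Delta,\quad H_2=\Delta SR .
\end{equation}
We have $S\Delta^2S=I-P_0^*P_0$. In the order of self-adjoint operators, it follows that
\[
H_2^*H_2\le R^*(I-|z|^2P_0^*P_0)R=R^*R-(R-I)^*(R-I)\le R+R^* .
\]
Likewise, $\Delta^2=I-P_0P_0^*$ gives $H_1H_1^*\le R+R^*$. The Hilbert-Schmidt norm is monotone on positive semidefinite operators, so
\[
\|H_1H_2\|_{\HS}^2=\tr(H_1^*H_1H_2H_2^*)\le\|H_1H_1^*\|_{\HS}\,\|H_2^*H_2\|_{\HS}\le4\|R\|_{\HS}^2 .
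\]
As $\|S\|_{\HS}=\sqrt{2n}\le n$, the right side of Equation \eqref{identity} has norm at most $25n$.
\end{proof}

\begin{lemma}\label{smooth}
For every $t\ge1$,
\[
\|P^t\|_{\HS}\le(1+\theta t)^2\,\|P_0^{\lceil t/3\rceil}\|_{\HS}+625(1+\theta t)\rho^{-t}.
\]
\end{lemma}

\begin{proof}
Expand $P^t$ according to the times of the reversals, and bound all factors $\rho$ by $1$. There are at most $t^k$ terms with $k$ reversals, and each carries a factor $\theta^k$. If $k\le2$, each contains a factor $P_0^s$ with $s\ge t/3$. These terms give the first part of the bound.

Let $E_s$ be the coefficient of $z^s$ in $\theta^3(RSR)S(RSR)$. Cauchy's formula on $|z|=\rho$ and Proposition~\ref{resolvent} give
\[
\|E_s\|_{\HS}\le\theta^3\rho^{-s}\,\frac{(25n)^2}{1-\rho^4}\le625\rho^{-s},
\]
because the mean of $|1-z^2|^{-2}$ on that circle is $1/(1-\rho^4)$. The terms with exactly three reversals sum to at most $E_t$, entrywise. Those whose fourth reversal occurs in step $s$ sum to at most $\theta E_sSP^{t-s}$. Summing over $1\le s\le t$ completes the proof.
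\end{proof}

The Hilbert-Schmidt norm averages over starting states. The next lemma passes from such an average to the basepoint itself.

\begin{lemma}\label{trace}
Suppose $K\in\{P_0,P\}$ and $w\in\{o,So\}$. Then
\begin{align}
\mu\sum_{s=0}^tK^s(w,w)&\le32n\rho^{-t} &&(t\ge0),\label{sumbound}\\
\mu K^t(w,w)&\le C\rho^{-t}\max_{t/2\le s\le t}\tr K^s &&(t\ge n).\label{pointbound}
\end{align}
\end{lemma}

\begin{proof}
Run the chain $K$ from $w$, and let $Z_N$ be the time of its $N$th return. With probability at least $1/16$ there is no reversal in the first $2n$ steps. Conditionally on this, $Z_1$ has the law of $2W$. By Equation \eqref{concave}, $\EE\rho^{Z_1}\le1-\mu/(32n)$. Hence $\sum_s\rho^sK^s(w,w)\le32n/\mu$, which gives Equation \eqref{sumbound}. It also gives
\begin{equation}\label{ld}
\PP(Z_L\le t)\le\rho^{-t}e^{-L\mu/(32n)}.
\end{equation}

For $s\ge1$, exchangeability of the times between returns shows that
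\[
\sum_{N\ge1}\frac sN\,\PP(Z_N=s)=\sum_{N\ge1}\EE[Z_1;Z_N=s].
\]
The right side is the total weight of closed paths of length $s$ from $w$, each with a marked time $i\in[0,Z_1)$. Rotate such a path so that it starts at time $i$. This preserves its weight. It is also injective, since $i$ is the distance from the end of the rotated path back to its last visit to $w$. The right side is therefore at most $\tr K^s$, and so
\begin{equation}\label{few}
\sum_{N\le L}\PP(Z_N=s)\le\frac Ls\tr K^s .
\end{equation}

Let $h$ be the maximum in Equation \eqref{pointbound}, and let $L_0=\lceil n/\mu\rceil\le2n/\mu$. In the sum $K^t(w,w)=\sum_N\PP(Z_N=t)$, the terms with $N\le2L_0$ contribute at most $4h/\mu$ by Equation \eqref{few}.

Now let $L=2^iL_0$ with $i\ge0$, and let $2L<N\le4L$. If $Z_N=t$, then one of $Z_L$ and $Z_{2L}-Z_L$ is at most $t/2$. Exchangeability and Equations \eqref{ld} and \eqref{few} give
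\begin{align*}
\sum_{2L<N\le4L}\PP(Z_N=t)&\le2\sum_{r\le t/2}\PP(Z_L=r)\sum_{N\le3L}\PP(Z_N=t-r)\\
&\le\frac{12Lh}{t}\,\PP(Z_L\le t)\le\frac{24h}\mu\,\rho^{-t}\,2^ie^{-2^i/32}.
\end{align*}
The sum over $i$ converges, which proves Equation \eqref{pointbound}.
\end{proof}

\subsubsection{Steps 4 and 5}

Step 4 concerns paths that stay away from the mode. For $j^*<v\le n$, let $\tau_v$ be the first time the site is less than $v$, and put $\Lambda_v=\min_{I\subseteq[v,n]}\lambda(I)$.

\begin{lemma}\label{tail}
Suppose the site of $x$ is at least $v$, and $s\ge4n$. Then
\begin{enumerate}[(a)]
\item $\PP_x(\tau_v=s)\le10\theta$,
\item $\PP_x(\tau_v>s)\le\exp(18\theta s-\Lambda_vs/32)$, and
\item $\PP_x(\tau_v=s)\le10\pi(v)e^{18\theta s}$, provided $s\ge8n+64\Ttrap$.
\end{enumerate}
\end{lemma}

\begin{proof}
Before time $\tau_v$, every move from the $-1$ copy is a shift. Call a reversal from $(-1,k)$ to $(+1,k)$ before time $\tau_v$ a \underline{restart} at $k$. Each restart begins a \underline{run}, which consists of $\ell\ge0$ shifts to the right and ends with a jump or a reversal. If $x$ is in the $+1$ copy, there is also an initial run.

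The \underline{cost} of a run is $2\ell+1$ if it ends with a jump and $2\ell$ otherwise. The quantity ``time plus site'' increases by the cost during a run and is constant between runs. Let $m_0$ be the cost of the initial run, with $m_0=0$ if there is none. If $x$ has site $j$, then $m_0\le2(n-j)+1$, so $j-v+1+m_0\le2n$. Consequently,
\begin{equation}\label{cost}
\text{if $\tau_v\ge s$, the runs restarted by time $s$ have total cost at least $s-2n\ge s/2$.}
\end{equation}

\underline{\textit{Part (a).}} Let $q_k(m)$ be the probability that a run from site $k$ has cost $m$. We claim that
\begin{equation}\label{spread}
m\sum_{k\ge v}q_k(m)\le2n .
\end{equation}
For even $m$, this holds because $q_k(m)\le\theta$ and no cost exceeds $2n$. For $m=2\ell+1$,
\[
q_k(m)\le\frac{\pi(k+\ell)-\pi(k+\ell+1)}{\pi(k)},
\]
and only $k\le n-\ell$ contribute. These $k$ can be divided into at most $n/(\ell+1)$ blocks of at most $\ell+1$ consecutive integers. In a block starting at $k_0$, each denominator is at least $\pi(k_0+\ell)$, and the numerators sum to at most $\pi(k_0+\ell)$. So each block contributes at most $1$ to the sum, and Equation \eqref{spread} follows.

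Describe the path up to $\tau_v$ by its record $\gamma=(m_0;(k_1,m_1),\dots,(k_F,m_F))$, which lists the sites of the restarts and the costs of the runs. For $1\le i\le F$, let $\gamma^-$ and $\gamma^+$ be the parts of $\gamma$ before and after $(k_i,m_i)$. After any run, the next restart occurs at a prescribed site with probability at most $\theta$. By the Markov property,
\[
\PP_x(\gamma)\le\PP_x(\text{the record begins with }\gamma^-)\cdot\theta q_{k_i}(m_i)\cdot\omega(\gamma^+).
\]
Here $\omega(\gamma^+)=1$ if $\gamma^+$ is empty. Otherwise $\omega(\gamma^+)$ is $\theta$ times the probability that the chain started at $(+1,k_{i+1})$ has record $(m_{i+1};(k_{i+2},m_{i+2}),\dots,(k_F,m_F))$.

Multiply by $m_i$, and sum over $i$ and over the records with $\tau_v=s$. Three observations bound the result.
\begin{enumerate}
\item Given $\gamma^-$ and $\gamma^+$, the condition $\tau_v=s$ determines $m_i$. By Equation \eqref{spread}, the sum of $m_i\theta q_{k_i}(m_i)$ over $k_i$ is at most $2$.
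\item The sum of $\omega(\gamma^+)$ over all $\gamma^+$ is at most $1+n\theta=2$.
\item The times of the restarts in $\gamma^-$ are determined by $\gamma^-$ and are at most $s$. So the probabilities of the possible $\gamma^-$ sum to at most one plus the expected number of restarts by time $s$, which is at most $1+\theta s$.
\end{enumerate}
With \eqref{cost}, these give $(s/2)\PP_x(\tau_v=s)\le4(1+\theta s)$. Since $s\ge4n$, part (a) follows.

\underline{\textit{Part (b).}} Write $\Lambda=\Lambda_v$. For a run from $k\ge v$ with $\ell$ shifts, put $L=\ell+1$, so that its cost is at most $2L$. The definition of $\lambda([k,k+l-1])$ gives
\[
\PP(L\ge l)\le\frac{\pi(k+l-1)}{\pi(k)}\le\frac{en}{l}e^{-\Lambda l}\qquad(l\ge1),
\]
where the ratio is $0$ if $k+l-1>n$. A probability is at most its square root. Summing by parts and comparing with an integral, we get
\[
\EE e^{\Lambda L/4}-1\le\frac\Lambda4\sum_{l\ge1}e^{\Lambda l/4}\,\PP(L\ge l)\le\frac\Lambda4\sqrt{en}\sum_{l\ge1}\frac{e^{-\Lambda l/4}}{\sqrt l}\le\frac32\sqrt{n\Lambda}.
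\]
Let $\xi_r$ be the cost of the run restarted at time $r$, with $\xi_r=0$ if there is none. Condition on the path up to time $r-1$ and on the whole of any run begun by then. A restart at time $r$ has conditional probability at most $\theta$, and its run is a fresh one. Iterating over $r$,
\[
\EE_x\exp\Bigl(\frac\Lambda8\sum_{r=1}^s\xi_r\Bigr)\le\Bigl(1+\frac32\sqrt{\theta\Lambda}\Bigr)^s\le\exp\Bigl(\frac{\Lambda s}{32}+18\theta s\Bigr).
\]
Markov's inequality and \eqref{cost} give (b).

\underline{\textit{Part (c).}} Apply (b) to the first $s-4n$ steps and (a) to the last $4n$ steps. Since $s\ge8n$, this gives
\[
\PP_x(\tau_v=s)\le10\theta\exp(18\theta s-\Lambda_vs/64).
\]
An interval $I$ attaining $\Lambda_v$ has $\max_I\pi\le\pi(v)$. Hence $e^{-\Lambda_v\Ttrap}\le n\pi(v)$, and (c) follows.
\end{proof}

Step 5 assembles these estimates. Put $T=\Tper+\Ttrap$, so that $T\ge n$. Call a nonnegative sequence $h$ \underline{controlled} if
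\[
h(t)\le Ce^{C\theta t}\qquad\text{for all }t\ge CT.
\]
Call it \underline{well controlled} if, in addition, $\sum_{s\le t}h(s)\le Cne^{C\theta t}$ for all $t\ge0$. In each use of these terms the constant is universal.

\begin{proof}[Proof of Theorem~\ref{main}]
The lower bound is Lemma~\ref{lower}. We prove the upper bound in four parts.

\underline{\textit{Returns to the mode.}} The following sequences are controlled, each as a consequence of the one before.
\begin{enumerate}
\item $\tr P_0^t$, since it is at most $2\sum_i|\zeta_i|^{t/2}\le2e^{\theta t}$ for $t\ge2\Tper$.
\item $\mu P_0^t(o,o)$, by Lemma~\ref{trace}.
\item $\|P_0^t\|_{\HS}$, by Proposition~\ref{basic}(d).
\item $\|P^t\|_{\HS}$, by Lemma~\ref{smooth}.
\item $\tr P^t$, since it is at most $\|P^{\lfloor t/2\rfloor}\|_{\HS}\|P^{\lceil t/2\rceil}\|_{\HS}$.
\item $\mu P^t(w,w)$ for $w\in\{o,So\}$, by Lemma~\ref{trace}.
\end{enumerate}
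The sequences in item 6 are well controlled, by Equation \eqref{sumbound}.

Suppose $f$ is a probability on the nonnegative integers with $f(s)\le10\theta$ for $s\ge5n$. Convolution with $f$ preserves the property of being well controlled. Indeed, it does not increase partial sums, and for $t\ge5n$,
\begin{equation}\label{conv}
(f*h)(t)\le\max_{t-5n\le s\le t}h(s)+10\theta\sum_{s\le t}h(s).
\end{equation}
By Lemma~\ref{tail}(a), this applies to the law $f$ of the first positive time at which the chain started from $o$ has site $j^*$. At that time the state is $So$ unless a reversal occurs. Thus
\[
\mu P^t(o,So)\le\sum_{s\le t}f(s)\,\mu P^{t-s}(So,So)+\mu\theta ,
\]
and $\mu\theta\le1$. The same argument applies with $o$ and $So$ exchanged. We conclude that
\[
g(t)=\mu\sum_{w,w'\in\{o,So\}}P^t(w,w')
\]
is well controlled.

\underline{\textit{Paths that visit the site $j^*$.}} Since $P^t(x,y)$ is an average of $\PP_x(Y_t=y)$ and $\PP_x(Y_t=Sy)$, it suffices to bound $\PP_x(Y_t=y)/\tp(y)$. Take a path $(X_0,Y_1,X_1,\dots,Y_s)$ from $x'$ to $y$, read it backward, and apply $S$ to each state. The result is a path of the same kind from $Sy$ to $Sx'$. By Equation \eqref{skew}, the probability of the original path is $\tp(y)/\tp(x')$ times that of the new one.

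Let $f_x$ be the law of the first time $s\ge0$ at which the chain started from $x$ has site $j^*$. Split a path at its first and last visits to that site, and read the last piece backward. This shows that such paths contribute at most
\[
2\,(f_x*g*f_{Sy})(t)
\]
to $\PP_x(Y_t=y)/\tp(y)$. By Lemma~\ref{tail}(a) and Equation \eqref{conv}, this is controlled.

\underline{\textit{Paths that avoid the site $j^*$.}} We may assume that all sites exceed $j^*$. Let $v$ be the smallest site on the path, and let $r$ be the first time it is visited. Put
\[
\phi_x(s)=\PP_x\bigl(Y_s=(-1,v),\ \tau_v>s\bigr)\le2\PP_x(\tau_v=s+1).
\]
Then $\sum_s\phi_x(s)\le2$. If $t\ge128T$, Lemma~\ref{tail}(c) gives $\phi_x(s)\le C\pi(v)e^{18\theta t}$ for $t/2\le s\le t$. There are three possibilities.
\begin{enumerate}
\item If $r=t$, then $y=(-1,v)$. The contribution to $\PP_x(Y_t=y)/\tp(y)$ is at most $2\phi_x(t)/\pi(v)$.
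\item If $r=0$, then $x=(+1,v)$. Reading the path backward bounds the contribution by $2\phi_{Sy}(t)/\pi(v)$.
\item If $0<r<t$, then $Y_r=(-1,v)$, and a reversal must occur at time $r$. Reading the rest of the path backward bounds the contribution by
\[
\frac{2\theta}{\pi(v)}\sum_{0<r<t}\phi_x(r)\phi_{Sy}(t-r)\le C\theta e^{18\theta t},
\]
since one of $r$ and $t-r$ is at least $t/2$.
\end{enumerate}
For given $x$ and $y$, each of the first two cases occurs for at most one $v$, and the third for at most $n$ values of $v$. The total is at most $Ce^{18\theta t}$.

\underline{\textit{The convergence time.}} We have shown that $d_\infty$ is controlled. Choose $t\asymp T$ with $d_\infty(t)\le Ce^{C\theta t}$. By Lemma~\ref{doeblin}, at most $Cn(1+\theta t)$ further steps bring $d_\infty$ below $1/2$. Hence $t_\infty\le CT$.
\end{proof}

The proof also gives a way to estimate $\Tper$ without finding any roots.

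\begin{corol}\label{renewal}
Let $\Tren$ be the least integer $t\ge n$ with $\mu\sup_{s\ge t}u_s\le e^{t/n}$. Then $\Tren\asymp\Tper$.
\end{corol}

\begin{proof}
For $t=\Tren$, Proposition~\ref{basic}(d) and (e) give $\sum_i|\zeta_i|^{6t}\le\mu\sup_{s\ge t}u_s\le e^{\theta t}$. So $\Tper\le6\Tren$.

Conversely, items 1 and 2 in the list of controlled sequences use only $\Tper$. They show that $\mu u_s\le Ce^{C\theta s}$ for all $s\ge t$, for some $t\asymp\Tper$. Each $u_s$ with $s\ge1$ is an average of the previous $n$ terms, so $\sup_{s\ge t}u_s$ is attained in $[t,t+n)$. Hence $\mu\sup_{s\ge t}u_s\le e^{C\theta t}$, and $\Tren\le Ct$.
\end{proof}

\section{Four Special Cases}\label{special}

\subsection{Introducing the Special Cases}

If $W$ takes values in $\{1,\dots,n\}$ and $\PP(W=n)>0$, then $\pi(j)=\PP(W\ge j)/\EE W$ is a positive decreasing probability. With $j^*=1$, its associated random variable is $W$ itself.

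For an integer $d$ with $1\le d\le n/4$, let $V$ be uniform on $\{1,\dots,n\}$. Let $\pi_d$ be the probability obtained from
\[
W=\begin{cases}d\lceil V/d\rceil&\text{if }V\le n/2,\\ V&\text{otherwise.}\end{cases}
\]
Thus $\pi_1(j)\propto n+1-j$, and $\pi_d$ replaces the higher half of this line by steps of width $d$.

\begin{theorem}\label{examples}
Suppose $\theta=1/n$. The following hold for $t_2$, and equally for $t_\infty$.
\begin{enumerate}[(a)]
\item If $\pi$ is unimodal and $\max\pi\le K\min\pi$, then
\[
c\,\frac{n\log n}{\log(2K)}\le t_2\le Cn\log(Kn).
\]
\item If $\pi=\pi_d$, then $t_2\asymp n\log(2d)$. Moreover, for every $j$,
\[
(1+4d/n)^{-1}\le\pi_d(j)/\pi_1(j)\le1+4d/n .
\]
\item If $n=3^D$ with $D\ge2$ and $\pi(j)\propto F(j/n)$, where $F$ is the Cantor function, then $t_2\asymp n\log\log n$.
\item If $n=2N+1\ge3$, $\sigma>0$, and $\pi(j)\propto\exp(-(j-N-1)^2/(2\sigma^2))$, then
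\[
t_2\asymp n+\frac{n\log n}{1+n^2/\sigma^2}+\frac{n^2}{\sigma^2\log n}.
\]
\end{enumerate}
\end{theorem}

\textbf{Note.}
\begin{enumerate}
\item Given $n\ge16$ and $n\le a_n\le n\log n$, take $d=\lfloor e^{a_n/(2n)}\rfloor$ in (b). Then $t_2\asymp a_n$, although $\pi_d$ and $\pi_1$ agree up to a factor $1+4n^{-1/2}$. So $t_2$ is not stable under small relative changes of $\pi$. This may be compared with the stability result of \cite{HP} for reversible walks on trees.
\item In (d), $t_2=O(n)$ holds if and only if $\sqrt{n/\log n}=O(\sigma)$ and $\sigma=O(n/\sqrt{\log n})$. Letting $\sigma\to0$ shows that no bound on $t_2$ in terms of $n$ alone is possible, even for log-concave $\pi$.
\end{enumerate}

\subsection{Proving the Special Cases}

Two observations will be used repeatedly. First, the product of the $|\zeta_i|$ is $p_n=\pi(1)\pi(n)/\pi(j^*)^2$. The inequality of arithmetic and geometric means gives $\sum_i|\zeta_i|^t\ge np_n^{t/n}$, so
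\begin{equation}\label{ends}
\Tper\ge\frac{n\log n}{1+\log(1/p_n)}.
\end{equation}
Second,
\begin{equation}\label{notrap}
\text{if $j^*=1$ and $\PP(W\ge j)\ge\frac{n+1-j}{2n}$ for all $j$, then $\Ttrap\le n$.}
\end{equation}
Indeed, let $I=[a,b]$ and $l=n+1-a$. Then $1/\lambda(I)\le l$ and $n\pi(a)\ge\PP(W\ge a)\ge l/(2n)$. So $I$ contributes at most $l\log(2n/l)\le n$.

\begin{proof}[Proof of Theorem~\ref{examples}]
In each case we apply Theorem~\ref{main} and Corollary~\ref{renewal}.

\underline{\textit{Part (a).}} The lower bound follows from Equation \eqref{ends}, since $p_n\ge K^{-2}$. For the upper bound, $\Tper\le Cn\log n$ and $\Ttrap\le n\log K$.

\underline{\textit{Part (b).}} The difference $\PP(W\ge j)-\PP(V\ge j)$ lies in $[0,d/n]$ and vanishes for $j>3n/4$. For $j\le3n/4$ we have $\PP(V\ge j)\ge1/4$. This proves the comparison with $\pi_1$, and \eqref{notrap} gives $\Ttrap\le n$.

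Since $p_r\le2d/n$, we have $u_t=\sum_rp_ru_{t-r}\le(2d/n)U(n-1)\le4d/\mu$ for $t\ge1$. Thus $\Tren\le\lceil n\log(4d)\rceil$.

For the lower bound, let $t\ge n$. With probability at least $1/8$, the variable $W$ is a multiple of $d$ and is at least $n/4$. If this holds for the first $\lceil4t/n\rceil\le5t/n$ copies of $W$, then some partial sum is a multiple of $d$ in $[t,t+n)$. There are at most $2n/d$ such multiples, and $\mu\ge n/2$. Hence
\[
\mu\sup_{s\ge t}u_s\ge\frac d4\,8^{-5t/n}.
\]
Together with $\Tren\ge n$, this gives $\Tren\ge cn\log(2d)$.

\underline{\textit{Part (c).}} After reflection, $j^*=1$ and $\PP(W\ge j)=F((n+1-j)/n)$. Equivalently,
\[
W=1+2V_D,\qquad V_D=\sum_{i=0}^{D-1}\xi_i3^i,
\]
where the $\xi_i$ are independent fair bits. We have $\mu=(n+1)/2$. Since $F(x)\ge x/2$, \eqref{notrap} gives $\Ttrap\le n$.

Let $\psi(x)=|\cos(\pi x)|$, where in this formula $\pi=3.14\ldots$. The modulus of the Fourier transform of $V_D$ is $\varphi_D(x)=\prod_{i<D}\psi(3^ix)$. If ternary digits $i+1$ and $i+2$ of $x$ differ, then $\psi(3^ix)\le\kappa$, where $\kappa=\psi(1/9)<1$. For uniform $x\in[0,1]$, these events are independent and have probability $2/3$. By Fourier inversion, a sum of $k$ copies of $W$ takes any given value with probability at most
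\[
\int_0^1\varphi_D(x)^k\,dx\le\left(\frac{1+2\kappa^k}3\right)^D .
\]
For $k=\lceil\log D/\log(1/\kappa)\rceil$, this is at most $e^2/n$. Reaching $t\ge kn$ requires at least $k$ summands, so
\[
\mu u_t\le\frac{e^2\mu}{n}\,U(kn)\le e^2(k+1).
\]
Thus $\Tren\le(k+2)n\le Cn\log\log n$.

For the lower bound, let $J$ be a set of even integers in $[1,D-1]$, and let $x=\sum_{j\in J}3^{-j}$. The fractional parts of the numbers $3^ix$, $i\ge0$, are at most $3/8$, and their sum is at most $|J|/2$. On $[0,3/8]$, concavity of $\log\psi$ gives $\psi(y)\ge e^{-3y}$. Therefore $\varphi_{D-1}(x)\ge e^{-3|J|/2}$.

Put $n'=n/3$, and now let $k\ge1$ be arbitrary. The largest mass of a probability is at least the sum of its squared masses. So, by Parseval's identity, a sum of $k$ copies of $V_{D-1}$ lies in some residue class modulo $n'$ with probability at least
\[
\frac1{n'}\sum_{h=0}^{n'-1}\varphi_{D-1}(h/n')^{2k}\ge\frac1{n'}\sum_Je^{-3k|J|}=\frac{(1+e^{-3k})^{\lfloor(D-1)/2\rfloor}}{n'} .
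\]
This sum takes at most $k$ values in each class. Independently, with probability $2^{-k}$, all $k$ leading bits $\xi_{D-1}$ equal $1$. In that case the sum of the $k$ copies of $W$ is at least $2kn/3$. Since $\mu\ge n'$,
\[
\mu\sup_{s\ge2kn/3}u_s\ge\frac{(1+e^{-3k})^{\lfloor(D-1)/2\rfloor}}{k2^k}.
\]
Take $k=\lfloor(\log D)/4\rfloor$. For large $D$, the numerator is at least $\exp(cD^{1/4})$, so the right side exceeds $e^k$. Hence $\Tren>2kn/3\ge cn\log\log n$. For bounded $D$, the bound $\Tren\ge n$ suffices.

\underline{\textit{Part (d).}} Suppose $I$ is at distance $a\ge1$ from $j^*=N+1$. Then $\log_+(1/(n\max_I\pi))\le a^2/(2\sigma^2)$. If $|I|\ge2$, then $\lambda(I)\ge a/(2\sigma^2)$, so $I$ contributes at most $n$ to $\Ttrap$. If $|I|=1$, then $\lambda(I)=\log(en)$. Since $1\le n\pi(j^*)\le n$, the largest contribution of a single point is within $1$ of $N^2/(2\sigma^2\log(en))$. Thus
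\[
n+\Ttrap\asymp n+\frac{n^2}{\sigma^2\log n}.
\]

It remains to show that $\Tper\asymp n+n\log n/(1+N^2/\sigma^2)$. The lower bound follows from Equation \eqref{ends} and $\Tper\ge n$. If $\sigma\ge N$, the upper bound is $\Tper\le Cn\log n$. If $\sigma\le1$, then $\mu\le3$, so $\Tren\le2n$.

Suppose $1\le\sigma\le N$. Then $\mu\le4\sigma$, and for $k<N$,
\[
\PP(A=k)\le\frac{2k+1}{2\sigma^2}e^{-k^2/(2\sigma^2)}\le\frac C\sigma e^{-k/\sigma}.
\]
Also $\PP(W>\lfloor\sigma\rfloor)\ge e^{-1/2}$, which gives $U(\lfloor\sigma\rfloor)\le e^{1/2}$. Summing over blocks of $\lfloor\sigma\rfloor+1$ values of $k$, we find that
\[
\sum_{k<N}\PP(A=k)\,u_{s-k}\le C/\sigma\qquad\text{for every }s.
\]
Put $q=\PP(A=N)=e^{-N^2/(2\sigma^2)}\le e^{-1/2}$. Consider a sequence of pairs $(A,B)$ whose values of $W$ sum to $t$. It has at least $t/n$ terms, so the sequences with every $A$ equal to $N$ contribute at most $q^{t/n}$ to $u_t$.

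In any other sequence, the last pair with $A<N$ is followed by $i\ge0$ pairs with $A=N$. Condition on the values of $B$ in these $i+1$ pairs and apply the last display. These sequences contribute at most $\sum_iq^iC/\sigma\le C/\sigma$. Hence $\mu u_t\le nq^{t/n}+C$, and
\[
\Tren\le C\Bigl(n+\frac{\sigma^2}{N^2}\,n\log n\Bigr).
\]
Since $N^2/\sigma^2\ge1$, this is the required bound.
\end{proof}

\section{Conclusion and Questions for Further Study}\label{conclusion}

For $\theta=1/n$ and positive unimodal $\pi$, convergence in order $n$ steps extends from variation distance to the $\ell^2$ and $\ell^\infty$ norms if and only if both $\Tper$ and $\Ttrap$ are $O(n)$. The slowdown found in \cite{DHN} for uniform probabilities is the extreme case of the first obstruction, in which every root of Equation \eqref{poly} lies on the unit circle. All intermediate orders occur. The second obstruction comes from intervals of small probability and can be arbitrarily large.

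Our constants are far from optimal, and we leave three questions open. The first is to find the leading constant of $t_2$ for the Cantor staircase and to decide whether the $\ell^2$ distance has a cutoff there. The second is to treat $\theta$ much larger than $1/n$, where factors $e^{C\theta t}$ can no longer be ignored. The third is to treat multimodal $\pi$ in the $\ell^2$ norm. Equation \eqref{identity} holds for every positive $\pi$, but Proposition~\ref{basic} depends on unimodality.

\section{Acknowledgments}

The question answered here is due to Hildebrand and Lange \cite{HL}. The basepoint and the use of paths with one reversal come from \cite{H2002}, and the division of a path into three components follows \cite{HL}. The escape argument in Step 1 and the form of $\Ttrap$ are modeled on \cite{HP}. The eigenvalue statement in Proposition~\ref{basic}(e) is a discrete counterpart of the spectral description in \cite{BV}. The idea that terms with several scattering events are more regular than the free motion, used in Lemma~\ref{smooth}, is familiar from transport theory \cite{Vidav}.

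\end{document}
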